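# The Price of Avoiding the Mediator Density: Minimax Variance of Natural Effect Estimators under Two Correct Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and van der Laan (2012) showed that the natural direct effect can be estimated consistently from two correct regressions, with no correct model for the mediator density or the exposure mechanism. We determine what this costs in precision. We assume that both regressions follow correct parametric models, that the outcome is binary or has constant conditional variance, and that positivity and regularity conditions hold. If the mediator density is known, the asymptotic variance need not exceed the nonparametric efficiency bound. Without it, sequential regression exceeds the bound by at most the factor $(1+\kappa)^2/(4\kappa)$, where $\kappa$ is the condition number of an explicit function of the covariates. This factor is minimax over all estimators when the covariates are nonatomic, the mediator has four levels, and the working models contain certain basic terms. It remains minimax if the distribution of exposure given covariates and mediator is known. For linear models with nearly homoscedastic second regression and exposure probabilities in $[\delta,1-\delta]$, the minimax factor is $1/\{4\delta(1-\delta)\}$. We also find the exact worst case of the regression-based targeted estimator under misspecified weights, which is at most $9/4$ times the minimax factor. For the natural indirect effect, in the same setting, the minimax factor is infinite for every $\delta<1/2$.

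**KEYWORDS:** natural direct effect, natural indirect effect, mediator density, multiple robustness, targeted maximum likelihood, sequential regression, efficiency bound, minimax risk, Kantorovich inequality

## 1 Introduction

Mediation analysis splits the effect of an exposure into a part transmitted by an intermediate variable and a part that is not. The natural direct and indirect effects of Robins and Greenland (1992) and Pearl (2001) are identified by a formula that integrates the mean outcome against the conditional density of the mediator. This density is often the hardest component to model.

Tchetgen Tchetgen and Shpitser (2012) derived the efficient scores of the natural effects. Their estimator is consistent if any two of the mean outcome, the mediator density and the exposure mechanism are correct. Zheng and van der Laan (2012) weakened one of these conditions. Together with the mean outcome, it suffices to model a second regression, the *mediated mean outcome difference*, in place of the density. Regression-based estimators of this kind were developed further by Farbmacher et al. (2022) and Zhou (2022), and Ou, He and Nabi (2026) compare their robustness with that of density-based estimators in longitudinal studies. This literature establishes consistency under partial misspecification, and efficiency when every component is consistent. We know of no result on the best attainable precision in the situation that the weakened condition adds: both regressions are correct, while neither the density nor the exposure mechanism can be learned.

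For the total effect, the corresponding question has a reassuring answer. A correct outcome model, efficiently fitted, has variance at most the nonparametric efficiency bound, whatever the exposure mechanism (Tan, 2007). The variance of particular robust estimators has been studied under misspecification (Guo et al., 2020) and in high dimensions (Cai et al., 2024). Lower bounds for estimation with black-box nuisance estimators (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2025) concern rates rather than variance constants.

In this article, we show that the reassuring answer fails for natural effects, and we quantify the failure. We assume correct parametric models for the two regressions, a binary or homoscedastic outcome, and the regularity conditions of section 2.2. Under these assumptions, sequential regression inflates the efficiency bound by at most $K(\kappa)=(1+\kappa)^2/(4\kappa)$, with $\kappa$ defined in section 2.3. We also determine the exact worst case of the regression-based targeted estimator of Zheng and van der Laan (theorem 1). Our main result is that no estimator has a smaller worst-case factor than $K(\kappa)$ (theorem 2). It requires nonatomic covariates, a four-level mediator, and working models that contain the exposure-mediator terms and an intercept. In the same setting, no finite factor is possible for the indirect effect (theorem 3). These lower bounds concern the worst case at each sample size, with no smoothness imposed on the density or the exposure mechanism.

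Several ingredients are borrowed. The bound by $K(\kappa)$ uses the inequality of Kantorovich (1948), as in the classical comparison of ordinary and generalized least squares (Watson, 1955; Bloomfield and Watson, 1975). The lower bound hides a label in many covariate cells, a device of Robins and Ritov (1997). Foster et al. (2022) use a related device to show that a model correct only at the true value function is insufficient for offline reinforcement learning. Fitting a weight jointly with the other regressors is due to Scharfstein, Rotnitzky and Robins (1999) and Bang and Robins (2005).

Section 2 defines the parameter and the model. Section 3 describes the estimators and bounds their variances. Section 4 gives the minimax theorem, and section 5 treats the indirect effect. Section 6 offers some remarks, and Appendix A contains the proofs.

## 2 Natural Direct Effect under Two Correct Regressions

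### 2.1 The Parameter and Its Efficient Score

We observe $n$ independent copies of $O=(W,A,Z,Y)\sim P$, with covariates $W$, binary exposure $A$, mediator $Z$ and outcome $Y$. Write $X=(W,A,Z)$, and let $Pf$ and $P_nf$ be the true and empirical means of $f$. Let $\bar Q_Y=E(Y\mid X)$, let $Q_Z$ be the density of $Z$ given $(W,A)$, and put $g(a|W)=P(A=a\mid W)$ and $e(W,Z)=P(A=1\mid W,Z)$. Define

$$
\Delta=\bar Q_Y(W,1,Z)-\bar Q_Y(W,0,Z),\qquad \psi_Z(W)=E(\Delta\mid W,A=0),\qquad \Psi(P)=P\psi_Z .
$$

The function $\psi_Z$ is the mediated mean outcome difference. Under the identification conditions of Pearl (2001), $\Psi(P)$ is the natural direct effect. We study it as a statistical parameter.

Let

$$
\omega=A\,\frac{1-e}{e}-(1-A),\qquad C_Z=\frac1{g(0|W)},\qquad C_Y=\omega C_Z .
$$

By Bayes' rule, the efficient score of Tchetgen Tchetgen and Shpitser (2012) can be written

$$
D^*=C_Y(Y-\bar Q_Y)+(1-A)C_Z(\Delta-\psi_Z)+\psi_Z-\Psi(P).
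$$

The nonparametric efficiency bound is $V(P)=P(D^*)^2$. Conditioning on $(W,Z)$ shows that, for bounded $h(W)$ and $f(X)$,

$$
P\big[(1-A)h\{f(W,1,Z)-f(W,0,Z)\}\big]=P[\omega hf]. \tag{1}
$$

### 2.2 Working Models

Fix finite vectors of bounded functions $b_1(X)$ and $b_2(W)$, with linear spans $S_1$ and $S_2$. We treat two versions together, corresponding to the two loss functions of Zheng and van der Laan (2012).

- In the *logistic version*, $Y\in\{0,1\}$, the inverse links are $\ell_1=\mathrm{expit}$ and $\ell_2=2\,\mathrm{expit}-1$, and we set $\sigma^2=1$.
- In the *linear version*, $\ell_1$ and $\ell_2$ are the identity, and $\mathrm{Var}(Y\mid X)$ is a constant $\sigma^2$.

The first condition says that both regressions are correct.

**C1.** $\bar Q_Y=\ell_1(\beta_1^\top b_1)$ and $\psi_Z=\ell_2(\beta_2^\top b_2)$ for some $\beta_1,\beta_2$.

Put $w_j=\ell_j'(\beta_j^\top b_j)$, so that $\mathrm{Var}(Y\mid X)=\sigma^2w_1$ in both versions. For functions of $X$ and of $W$, respectively, define

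$$
\langle f,f'\rangle_1=P[w_1ff'],\qquad \langle h,h'\rangle_2=P[(1-A)w_2hh'] .
$$

The second condition is regularity with a constant $\eta>0$.

**C2.** $\eta\le e\le1-\eta$, $\ \eta\le\sigma^2\le1/\eta$, and $|\beta_j|\le1/\eta$. The Gram matrix of $b_j$ under $\langle\cdot,\cdot\rangle_j$ has eigenvalues at least $\eta$, for $j=1,2$.

Let $\mathscr M_\eta$ be the set of laws satisfying C1 and C2. It imposes no other structure on $g$ or $Q_Z$.

### 2.3 The Condition Number

Let $\tau^2(W)=\mathrm{Var}(\Delta\mid W,A=0)$, and define

$$
v(W)=\frac{g(0|W)\,\mathrm{Var}(D^*\mid W)}{w_2(W)},\qquad \kappa(P)=\frac{\operatorname{ess\,sup}v}{\operatorname{ess\,inf}v}.
$$

We write $\mathscr M_\eta(\kappa)$ for the laws in $\mathscr M_\eta$ with $\kappa(P)\le\kappa$. The three terms of $D^*$ are uncorrelated given $W$. Hence the quadratic form $q(h)=\langle h,vh\rangle_2$ satisfies

$$
q(h)=\sigma^2\|\omega h\|_1^2+P[(1-A)h^2\tau^2],\qquad V(P)=q(C_Z)+\mathrm{Var}(\psi_Z). \tag{2}
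$$

In the linear version, $E(\omega^2\mid W,Z)=(1-e)/e$ gives

$$
v(W)=\sigma^2E(1/e\mid W,A=0)+\tau^2(W). \tag{3}
$$

Thus $\kappa(P)$ can exceed one even when both regressions are homoscedastic. It is enough that overlap varies with $W$.

## 3 Estimation without the Mediator Density

### 3.1 Construction of the Estimators

Each estimator has two stages. The first regresses $Y$ on $b_1$ with inverse link $\ell_1$, giving a fit $\hat Q_Y$ and its difference $\hat\Delta$. The second regresses $\hat\Delta$ on $b_2$ among the controls with inverse link $\ell_2$, giving $\hat\psi_Z$. The estimate is $P_n\hat\psi_Z$. Fits use least squares in the linear version and the logistic loss in the logistic version, where the second-stage response is rescaled to $(1+\hat\Delta)/2$.

Let $\hat C_Y$ and $\hat C_Z$ be the weights computed from estimators $\hat g$ and $\hat e$. A stage may use its weight in one of three ways.

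- A *plain* fit ignores the weight.
- An *offset* fit takes the plain fit as an offset and regresses on the weight alone.
- A *joint* fit appends the weight to $b_j$ and fits all coefficients together.

Two plain fits give the sequential regression estimator $\hat\psi_{seq}$. Two offset fits give the regression-based targeted maximum likelihood estimator (TMLE) of Zheng and van der Laan (2012), denoted $\hat\psi_{tmle}$. Two joint fits give $\hat\psi_{joint}$. The last two both solve the efficient score equation, on which the multiple robustness of the TMLE rests.

The weights may be arbitrarily wrong, provided they converge.

**C3.** $\hat g$ is computed from $(W_i,A_i)_{i\le n}$ and $\hat e$ from $(X_i)_{i\le n}$. They converge in supremum norm, in probability, to functions $\tilde g$ and $\tilde e$ with values in $[\eta,1-\eta]$. Denote the limiting weights by $\tilde C_Y$ and $\tilde C_Z$. For a joint fit, the eigenvalue bound in C2 also holds after appending the limiting weight to $b_j$.

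### 3.2 Asymptotic Properties

Under $\langle\cdot,\cdot\rangle_j$, let $\Pi_j$ be the orthogonal projection onto $S_j$, and $\Pi_j'$ the orthogonal projection onto the limiting weight of stage $j$. Define an operator $T_j$ according to the fit used at that stage:

- for a plain fit, $T_j=\Pi_j$;
- for an offset fit, $T_j=I-(I-\Pi_j)(I-\Pi_j')$;
- for a joint fit, $T_j$ is the orthogonal projection onto the span of $S_j$ and the limiting weight.

**Lemma 1. Influence curves.** *Along any sequence of laws in $\mathscr M_\eta$, with C3 holding if weights are used, the estimator satisfies $\hat\psi-\Psi(P)=P_nIC+o_P(n^{-1/2})$, where*

$$
IC=k(Y-\bar Q_Y)+(1-A)h(\Delta-\psi_Z)+\psi_Z-\Psi(P),\qquad h=T_2C_Z,\quad k=T_1(\omega h). \tag{4}
$$

The proof is in appendix App1. The first stage acts on $\omega h$, rather than on the efficient weight $\omega C_Z$. The second stage chooses $h$ using $\|\cdot\|_2$, but the resulting variance is governed by $q(h)$. The next lemma measures the mismatch. Define

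$$
K(\kappa)=\frac{(1+\kappa)^2}{4\kappa},\qquad
c(\kappa)=\max_{\pi/6\le\phi\le\pi/3}\left\{\frac{6\sqrt\kappa\,\cos\phi\,\sin^2\phi}{\kappa+1-(\kappa-1)\sin3\phi}\right\}^2 .
$$

**Lemma 2. Projections in the wrong geometry.** *On a real Hilbert space, let $M$ be self-adjoint with spectrum in $[m,\kappa m]$, $m>0$, and let $q(x)=\langle x,Mx\rangle$. Let $\Pi,\Pi'$ be orthogonal projections and $T=I-(I-\Pi)(I-\Pi')$.*

*(i) For all $x$, $\ q(\Pi x)\le K(\kappa)q(x)$ and $q(Tx)\le c(\kappa)q(x)$.*

*(ii) $c(1)=4/3$, and $1\le c(\kappa)\le\frac{27}{16}K(\kappa)$. The ratio $c(\kappa)/K(\kappa)$ tends to $27/16$ as $\kappa\to\infty$.*

*(iii) In $\mathbb R^2$ with $M=\mathrm{diag}(1,\kappa)$, the bound for $T$ is attained with $x$ and $Tx$ in the open positive quadrant, and with $\Pi,\Pi'$ projecting onto lines through that quadrant.*

The proof is in appendix App2. The bound for $\Pi$ is classical. For $\kappa=1$, the bound for $T$ is an elementary fact about two projections, for which we claim no novelty.

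**Theorem 1.** *Let $P\in\mathscr M_\eta(\kappa)$, and assume C3 for the estimators that use weights.*

*(i) For $\hat\psi_{seq}$ and $\hat\psi_{joint}$, $\ \mathrm{Var}(IC)\le K(\kappa)V(P)$.*

*(ii) For $\hat\psi_{tmle}$, $\ \mathrm{Var}(IC)\le\frac43c(\kappa)V(P)\le\frac94K(\kappa)V(P)$.*

*(iii) In either version and for every $\kappa\ge1$, the supremum of $\mathrm{Var}(IC)/V(P)$ for $\hat\psi_{tmle}$ equals $\frac43c(\kappa)$. The supremum is over $\eta$, working models, laws in $\mathscr M_\eta(\kappa)$ and limiting weights.*

The proof is in appendix App3. The bounds do not depend on the quality of the weights. Table 1 gives some values.

Table 1: Worst-case ratio of asymptotic variance to the efficiency bound

| $\kappa$ | 1 | 4 | 9 | 39 |
|---|---|---|---|---|
| $K(\kappa)$ | 1 | 1.56 | 2.78 | 10.3 |
| $\frac43c(\kappa)$ | 1.78 | 3.36 | 6.14 | 23.0 |

### 3.3 Two Benchmarks

Either of two further pieces of information removes the inflation.

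Suppose first that $Q_Z$ is known. Integrate the plain fit $\hat\Delta$ against $Q_Z(\cdot|W,0)$ and average over the sample. By (1) and the first-stage expansion (7) in App1, the influence curve is $(\Pi_1C_Y)(Y-\bar Q_Y)+\psi_Z-\Psi(P)$. Its variance is at most $V(P)$.

Suppose instead that $g$ is known or consistently estimated, so that $\tilde g=g$. Use a plain first stage and an offset second stage. Then $h=C_Z$ and $k=\Pi_1C_Y$ in (4), and the variance is again at most $V(P)$.

Any loss is therefore confined to the case where neither component is available. The next section shows that, in this case, it cannot be avoided.

## 4 The Minimax Price

For an estimator sequence $\hat\psi$ and a class of laws $\mathscr P$, define the worst-case inflation

$$
\mathcal R(\hat\psi,\mathscr P)=\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathscr P}\ E_P\min\left\{L,\ \frac{n\{\hat\psi-\Psi(P)\}^2}{V(P)}\right\}.
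$$

Truncation at $L$ removes the influence of rare events, such as a logistic fit failing to exist. The lower bounds use the following setting.

**C4.** The covariate space carries a nonatomic probability measure $\mu$, and $Z=(Z_1,Z_2)\in\{0,1\}\times\{-1,1\}$. The space $S_1$ contains all functions of $(A,Z)$, and $S_2$ contains the constants. The components of each $b_j$ are linearly independent under the product of $\mu$ and counting measure on $(A,Z)$.

The working models may contain any further terms.

**Theorem 2.** *Assume C4 and let $\kappa>1$. In either version,*

$$
\lim_{\eta\downarrow0}\ \inf_{\hat\psi}\ \mathcal R\big(\hat\psi,\mathscr M_\eta(\kappa)\big)=\frac{(1+\kappa)^2}{4\kappa},
$$

*where the infimum is over all estimator sequences. The value is unchanged if the estimator is also given the true $e(W,Z)$ and the true law of $W$. For every $\eta$, sequential regression satisfies $\mathcal R(\hat\psi_{seq},\mathscr M_\eta(\kappa))\le K(\kappa)$.*

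The proof is in appendix App4. The clause about $e$ matters because the density-free TMLE rests on four regressions: $\bar Q_Y$, $\psi_Z$, $e$ and $g$. Correct models for the first two and exact knowledge of the third still leave the full price to be paid.

By theorem 1, $\hat\psi_{joint}$ attains the same factor while solving the efficient score equation, whenever C3 holds. The TMLE is then within $9/4$ of the minimax factor.

In the linear version, the price can be stated in terms of overlap.

**Corollary 1.** *Assume C4 and the linear version, and let $0<\delta<1/2$. Let $\mathscr L_\eta(\delta)$ consist of the laws in $\mathscr M_\eta$ with $\delta\le e\le1-\delta$ and $\operatorname{ess\,sup}\tau^2\le\frac{1-\delta}{\delta}\operatorname{ess\,inf}\tau^2$. Then*

$$
\lim_{\eta\downarrow0}\ \inf_{\hat\psi}\ \mathcal R\big(\hat\psi,\mathscr L_\eta(\delta)\big)=\frac1{4\delta(1-\delta)} .
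$$

The restriction on $\tau^2$ holds, for example, if the second regression is homoscedastic. With exposure probabilities between $0.1$ and $0.9$, the factor is $2.78$. With probabilities between $0.025$ and $0.975$, it exceeds $10$.

The least favorable laws have a simple interpretation. An irregular binary function of $W$ determines both the exposure probability and, up to a small error, one component of the mediator. Given $W$, the exposure has almost no effect on the mediator. An analyst who cannot learn the binary function sees a strong association between the two. That analyst must allow for the possibility that the association is causal, and so must pay for reweighting the mediator.

## 5 Extension to the Natural Indirect Effect

Let $\psi_{NIE,Z}(W,A)=E\{\bar Q_Y(W,1,Z)\mid W,A\}$ and $\Psi_{NIE}(P)=P\{\psi_{NIE,Z}(W,1)-\psi_{NIE,Z}(W,0)\}$. With $r=Q_Z(Z|W,0)/Q_Z(Z|W,1)$, the efficient score is

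$$
\begin{aligned}
D^*_{NIE}={}&\frac{A(1-r)}{g(1|W)}(Y-\bar Q_Y)+\frac{2A-1}{g(A|W)}\{\bar Q_Y(W,1,Z)-\psi_{NIE,Z}(W,A)\}\\
&+\psi_{NIE,Z}(W,1)-\psi_{NIE,Z}(W,0)-\Psi_{NIE}(P),
\end{aligned}\tag{5}
$$

as in Zheng and van der Laan (2012, section 6). Denote its variance by $V_{NIE}(P)$.

The second working model is now $\psi_{NIE,Z}=\ell_1\{\beta_2^\top b_2(W,A)\}$, and its Gram matrix is taken over both exposure groups. Let $\mathscr N_\eta(\delta)$ be the set of laws that satisfy C1 and C2 with this change, together with $V_{NIE}\ge\eta$ and $\delta\le e\le1-\delta$. Define $\mathcal R_{NIE}$ as before, using $\Psi_{NIE}$ and $V_{NIE}$.

If $Q_Z$ is known, the argument of section 3.3 applies with $A(1-r)/g(1|W)$ in place of $C_Y$, and the inflation is at most one. Without $Q_Z$, the analogy with the direct effect breaks down.

**Theorem 3.** *Assume C4, with $S_2$ containing all functions of $A$. In either version and for every $0<\delta<1/2$,*

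$$
\lim_{\eta\downarrow0}\ \inf_{\hat\psi}\ \mathcal R_{NIE}\big(\hat\psi,\mathscr N_\eta(\delta)\big)=\infty .
$$

*This remains true if the estimator is given $e(W,Z)$ and the law of $W$.*

The proof is in appendix App5. Even exposure probabilities confined to $[0.49,0.51]$ do not yield a finite factor. The least favorable laws are those in which both links of the indirect pathway are weak. There the efficiency bound approaches zero, but the attainable variance does not.

## 6 Summary and Concluding Remarks

Replacing the mediator density by a second regression preserves consistency, but has a cost in precision when the exposure mechanism cannot be learned either. Under C1, C2 and C4, the minimax cost for the direct effect is the factor $K(\kappa)$. For the indirect effect, no bound in terms of overlap exists.

The lower bounds are not statements about a single fixed law. If the true weights can be estimated consistently, the loss disappears in the limit. The least favorable laws change with $n$ so as to prevent this. The proof needs only $N$ covariate cells with $N/n^2\to\infty$, which about $3\log_2n$ binary covariates can supply.

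We have not treated the other robustness conditions, data-adaptive fits of the two regressions, or lower bounds for a binary mediator. The advantage of joint over offset fitting in theorem 1 also presupposes C1. Robins et al. (2007) explain why joint fitting can extrapolate badly when all models are wrong.

## Appendix A

### App1. Proof of lemma 1

Fix the sequence of laws. Write $\approx$ for equality up to $o_P(n^{-1/2})$, in supremum norm when applied to functions. A *bounded* function means a nonrandom function whose supremum norm is bounded along the sequence. By C2 and C3, the $w_j$ and the norms of the limiting weights are bounded away from zero. Consequently all the projections involved map bounded functions to bounded functions.

*A single stage.* Let $(B,U,m,C)$ be $(1,Y,\bar Q_Y,\tilde C_Y)$ in stage 1 and $(1-A,\hat\Delta,\psi_Z,\tilde C_Z)$ in stage 2. Drop the stage index, write $\hat C$ for the estimated weight, and put $G(x)=P_n[Bx(U-m)]$. Suppose that

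$$
G(x)=O_P(n^{-1/2})\ \text{ for bounded }x,\qquad G(\hat C)\approx G(C). \tag{6}
$$

We claim that the fit $\hat m$ satisfies

$$
\hat m-m\approx w\xi,\qquad P[Bx(\hat m-m)]\approx G(Tx)\ \text{ for bounded }x, \tag{7}
$$

where $\xi$ is a linear combination of $C$ and the components of $b$, with $O_P(n^{-1/2})$ coefficients.

The plain fit minimizes the convex criterion $P_nB\{\Lambda(\beta^\top b)-U\beta^\top b\}$, where $\Lambda'=\ell$. At the true coefficient, its gradient is $-G(b)=O_P(n^{-1/2})$. Its Hessian is Lipschitz in $\beta$, and at the true coefficient differs from the Gram matrix by $o_P(1)$. With probability tending to one, the minimizer therefore exists and is unique, and it lies within $O_P(n^{-1/2})$ of the truth.

Put $\xi^0=(\hat\beta-\beta)^\top b$. A Taylor expansion of the score equations gives $\langle b,\xi^0\rangle\approx G(b)$. Hence, for bounded $x$,

$$
\langle x,\xi^0\rangle=\langle\Pi x,\xi^0\rangle\approx G(\Pi x).
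$$

Since $P[Bxw\xi^0]=\langle x,\xi^0\rangle$, this proves (7) for a plain fit.

For a joint fit, apply the same argument to $(b,\hat C)$. The true coefficient of $\hat C$ is zero. By (6) and C3, replacing $\hat C$ by $C$ in the expansion costs $o_P(n^{-1/2})$.

For an offset fit, the criterion in the scalar coefficient $\epsilon$ has derivative $O_P(n^{-1/2})$ at zero and curvature bounded away from zero. Thus $\hat\epsilon=O_P(n^{-1/2})$, and we may take $\xi=\xi^0+\hat\epsilon C$. The score equation gives $\langle C,\xi\rangle\approx G(C)$. Because $(I-\Pi')x$ is orthogonal to $C$,

$$
\langle x,\xi\rangle=\langle\Pi'x,\xi\rangle+\langle(I-\Pi')x,\xi^0\rangle\approx G\big(\Pi'x+\Pi(I-\Pi')x\big)=G(Tx).
$$

This proves (7) in all three cases.

*The two stages.* Given $(X_i)_{i\le n}$, the first-stage residuals are independent and centered with bounded variances, and $\hat C_Y$ is fixed. Chebyshev's inequality gives (6) for stage 1. In stage 2,

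$$
G(x)=P_n[(1-A)x(\Delta-\psi_Z)]+P_n[(1-A)x(\hat\Delta-\Delta)].
$$

The first term is handled in the same way, conditioning on $(W_i,A_i)_{i\le n}$. The second is $O_P(n^{-1/2})\|x\|_\infty$ by (7) for stage 1. So (6) holds for stage 2 as well.

The expansion $w\xi$ in (7) is finite-dimensional with $O_P(n^{-1/2})$ coefficients. We may therefore replace $P_n$ by $P$ in averages of fitted errors against bounded functions. Using (1) and (7),

$$
P_n[(1-A)h(\hat\Delta-\Delta)]\approx P[\omega h(\hat Q_Y-\bar Q_Y)]\approx P_n[k(Y-\bar Q_Y)].
$$

Likewise, with $G$ referring to stage 2,

$$
\hat\psi-P_n\psi_Z\approx P(\hat\psi_Z-\psi_Z)=P[(1-A)C_Z(\hat\psi_Z-\psi_Z)]\approx G(h).
$$

The last three displays give (4). $\square$

### App2. Proof of lemma 2

Put $s=(\kappa+1)/(2\sqrt\kappa)$ and $u=(\kappa-1)/(2\sqrt\kappa)$, so that $s^2=K(\kappa)=1+u^2$.

*One projection.* The Kantorovich inequality states that $\langle h,Mh\rangle\langle h,M^{-1}h\rangle\le K(\kappa)\|h\|^4$. For $h=\Pi x\ne0$, the Cauchy–Schwarz inequality gives $\|h\|^4=\langle h,x\rangle^2\le q(x)\langle h,M^{-1}h\rangle$. Combining the two gives $q(h)\le K(\kappa)q(x)$.

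*Two projections.* Let $x,y$ be unit vectors at angle $\gamma\in[0,\pi]$, and put $\phi=(\pi-\gamma)/3$. We first show that

$$
\langle y,Tx\rangle\le\cos\gamma+\cos^3\phi=3\cos\phi\sin^2\phi=:N(\gamma). \tag{8}
$$

Let $x_1=(I-\Pi')x$ and $x_2=(I-\Pi)x_1$. If $\langle-y,x_2\rangle\le0$, then (8) is immediate. Otherwise $\langle-y,x_2\rangle$ is the product of the cosines of the three successive angles between $x,x_1,x_2,-y$. These angles lie in $[0,\pi/2)$, and by the triangle inequality their sum is at least $\pi-\gamma$. Concavity of $\log\cos$ bounds the product by $\cos^3\phi$, which proves (8).

We may assume that $\|x\|=1$, that $h=Tx\neq0$, and that the space has dimension at least two (in dimension one, $Tx\in\{0,x\}$). Compress $M$ to a plane containing $x$ and $h$. After rescaling, the compression is $M_0=\mathrm{diag}(s_0-u_0,s_0+u_0)$, where $0\le u_0\le u$ and $s_0^2=1+u_0^2$. For the unit vector $y=M_0h/\|M_0h\|$,

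$$
\frac{q(h)}{q(x)}=\frac{\langle y,h\rangle^2}{D},\qquad D=\langle x,M_0x\rangle\langle y,M_0^{-1}y\rangle,\qquad \langle y,h\rangle>0 .
$$

If $x$ and $y$ have polar angles $a$ and $b$, then

$$
D=(s_0-u_0\cos2a)(s_0+u_0\cos2b)=\cos^2(b-a)+\{s_0\sin(b-a)-u_0\sin(a+b)\}^2 .
$$

Since $\sqrt{1+u^2}\,\sin\gamma-u$ decreases in $u$, it follows that

$$
D\ge d(\gamma):=\cos^2\gamma+(s\sin\gamma-u)_+^2 .
$$

Bounds of this type go back to Bauer and Householder (1960). Let $\gamma_0=\arcsin(u/s)$. There are three ranges of $\gamma$.

- On $[\gamma_0,\pi/2]$, we have $d(\gamma)=(s-u\sin\gamma)^2$. Hence $N^2/d\le c(\kappa)$, by the definition of $c$.
- On $[0,\gamma_0]$, the ratio $N/\sqrt d=1+\cos^3\phi/\cos\gamma$ increases in $\gamma$. It is therefore at most its value at $\gamma_0$.
- On $[\pi/2,\pi]$, we have $N(\gamma)\le N(\pi/2)$ and $D\ge1/\kappa=d(\pi/2)$.

In every case $q(h)\le c(\kappa)q(x)$, which completes (i).

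*The constants.* The function $3\cos\phi\sin^2\phi$ has maximum $2/\sqrt3$, attained at $\cos^2\phi=1/3$. So $c(1)=4/3$. Taking $\Pi=I$ in (i) shows that $c(\kappa)\ge1$. For $\phi\in[\pi/6,\pi/3]$,

$$
3\cos\phi\sin^2\phi=\frac32\left\{1-\frac1{(1+2\cos\phi)^2}\right\}\frac{1-\cos3\phi}{2}\le\frac{3\sqrt3}{4}\,s\,(s-u\sin3\phi).
$$

Here the factor multiplying $(1-\cos3\phi)/2$ is largest at $\phi=\pi/6$. We also used $-\cos3\phi+2su\sin3\phi\le(1+4s^2u^2)^{1/2}=2s^2-1$. Thus $c\le\frac{27}{16}K$. Taking $\phi=\pi/6$ in the definition gives $c\ge27\kappa/64$, and $K\sim\kappa/4$. This proves (ii).

*Attainment.* Let $\phi$ be a maximizer in the definition of $c(\kappa)$. The objective has positive derivative at $\pi/6$, so $\gamma=\pi-3\phi$ lies in $[0,\pi/2)$. Rescale $M$ to $\mathrm{diag}(s-u,s+u)$. Take unit vectors $x$ and $y$ at polar angles $\pi/4-\gamma/2$ and $\pi/4+\gamma/2$. Let $\Pi$ and $\Pi'$ project onto the lines at angles $\pi/4-\phi/2$ and $\pi/4+\phi/2$.

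The three successive angles in the proof of (8) then all equal $\phi$, so $\langle y,Tx\rangle=N(\gamma)$. Also $q(x)=\langle y,M^{-1}y\rangle=s-u\sin\gamma$. The Cauchy–Schwarz inequality gives $q(Tx)/q(x)\ge c(\kappa)$, and by (i) equality holds. Equality forces $Tx$ to be a positive multiple of $M^{-1}y$, which lies in the open positive quadrant. $\square$

### App3. Proof of theorem 1

The terms of (4) are uncorrelated, so

$$
\mathrm{Var}(IC)=\sigma^2\|T_1(\omega h)\|_1^2+P[(1-A)h^2\tau^2]+\mathrm{Var}(\psi_Z).
$$

For plain and joint fits, $T_1$ is a contraction. By (2), the variance is at most $q(T_2C_Z)+\mathrm{Var}(\psi_Z)$. Lemma 2, with $M$ equal to multiplication by $v$, gives (i).

For offset fits, lemma 2 with $M=I$ gives $\|T_1\|^2\le4/3$. The variance is then at most $\frac43q(T_2C_Z)+\mathrm{Var}(\psi_Z)$, and a second application of lemma 2 gives (ii).

For (iii), let $Y$ be a fair coin independent of $X$. This is admissible in both versions, makes $w_1$ and $w_2$ constant, and gives $\Delta=\psi_Z=0$. Let $W\in\{1,2\}$, and let $S_2$ be the constants.

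*Second stage.* With $p_j=P(W=j,A=0)$, the map $f\mapsto(\sqrt{p_1}f(1),\sqrt{p_2}f(2))$ is an isometry up to scale. The functions $1$, $C_Z$ and $\tilde C_Z$ have slopes

$$
\sqrt{p_2/p_1},\qquad \sqrt{p_2/p_1}\;\frac{g(0|1)}{g(0|2)},\qquad \sqrt{p_2/p_1}\;\frac{\tilde g(0|1)}{\tilde g(0|2)} .
$$

These can be any three positive numbers. Choose $g$, $\tilde g$ and the law of $W$ to reproduce the configuration in lemma 2(iii). Then $h=T_2C_Z$ is positive, and $q(h)=c(\kappa)q(C_Z)$ whenever $v(2)=\kappa v(1)$.

*First stage.* Let $Z$ consist of two Bernoulli variables $Z_1,Z_2$, independent given $(W,A)$. Among controls, their success probabilities are $1/2$ and $2/9$. Among exposed subjects with $W=j$, they are $\alpha_j$ and $1/9$. Let $r_1$ and $r_2$ be the corresponding control-to-exposed density ratios. Then $v(j)$ is proportional to

$$
1+\frac{g(0|j)}{g(1|j)}\cdot\frac{9}{32\,\alpha_j(1-\alpha_j)} .
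$$

Let $\alpha_1\downarrow0$, choosing $\alpha_2$ so that $v(2)=\kappa v(1)$. Let $S_1$ be all functions of $(W,A,Z_1)$.

On $A=1$ we have $\omega h=Fr_2$, where $F=h\,r_1\,g(0|W)/g(1|W)>0$ and $(r_2(0),r_2(1))=(7/8,2)$. Choose $\tilde e$ so that $\tilde C_Y=F\tilde r$ on $A=1$, where $\tilde r$ is the function of $Z_2$ with values $(1/2,5)$. Under Bernoulli$(1/9)$,

$$
Er_2=E\tilde r=1,\qquad Er_2^2=\tfrac98,\qquad Er_2\tilde r=\tfrac32,\qquad E\tilde r^2=3 .
$$

The quantity $a=\|AF\|_1^2$ tends to infinity, while the controls contribute $O(1)$ to every inner product below. Therefore $\lambda=\langle\omega h,\tilde C_Y\rangle_1/\|\tilde C_Y\|_1^2\to1/2$. Since $T_1(\omega h)=\Pi_1(\omega h)+\lambda(I-\Pi_1)\tilde C_Y$,

$$
\frac{\|T_1(\omega h)\|_1^2}{\|\omega h\|_1^2}=\frac{a+2\lambda^2a+O(1)}{\frac98a+O(1)}\to\frac43 .
$$

By (2), $\mathrm{Var}(IC)/V(P)\to\frac43c(\kappa)$. $\square$

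### App4. Proof of theorem 2 and corollary 1

*Upper bounds.* The function $x\mapsto\min(L,x^2)$ is bounded and Lipschitz, and $V$ is bounded away from zero on $\mathscr M_\eta$. Lemma 1 holds along every sequence of laws. Theorem 1(i) therefore gives $\mathcal R(\hat\psi_{seq},\mathscr M_\eta(\kappa))\le K(\kappa)$.

On $\mathscr L_\eta(\delta)$, each summand of (3) has essential supremum at most $(1-\delta)/\delta$ times its essential infimum. Thus $\mathscr L_\eta(\delta)\subset\mathscr M_\eta(\kappa)$ with $\kappa=(1-\delta)/\delta$, and for this value $K(\kappa)=1/\{4\delta(1-\delta)\}$.

The lower bounds are proved in four steps, with $\delta=1/(1+\kappa)$ and a fixed $\varepsilon\in(0,1/4)$.

*Step 1: a parametric family.* Let $P(Z_1=0)=\delta$, and let $Z_2$ be an independent fair sign. Let $P(A=1\mid Z)=e(Z_1)$, where $e(0)=\delta$ and $e(1)=1-\delta$. Then

$$
P(A=0)=2\delta(1-\delta),\qquad E\omega^2=E\{(1-e)/e\}=1,\qquad m_a:=E(1/e\mid A=a)=\frac1{P(A=a)} .
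$$

For $t$ near zero, put

$$
\bar Q_t(A,Z)=\tfrac12+\varepsilon AZ_2+t\omega,\qquad\text{so that}\qquad \Delta_t=\varepsilon Z_2+t/e .
$$

Given $(A,Z)$, let $Y$ be Bernoulli with mean $\bar Q_t$ in the logistic version, and $N(\bar Q_t,1/4)$ in the linear version. Let $\bar P_t$ be the law of $O$ when $W\sim\mu$ is independent of $(A,Z,Y)$. This family is differentiable in quadratic mean at zero. Its Fisher information satisfies $0<\mathcal I\le(1/4-\varepsilon^2)^{-1}$.

*Step 2: a hidden label.* Adjoin a label $J\in\{0,1\}$ with

$$
P(J=1\mid A,Z,Y)=\lambda(Z_1)+tZ_2\,\zeta(Z_1),\qquad \lambda(0)=\varepsilon,\quad\lambda(1)=1-\varepsilon .
$$

Here $\zeta$ solves the two linear equations

$$
\sum_{z=0,1}P(Z_1=z,A=a)\Big[\lambda(z)\{1/e(z)-m_a\}+\varepsilon\,\zeta(z)\Big]=0,\qquad a=0,1. \tag{9}
$$

The matrix $\{P(Z_1=z,A=a)\}$ has determinant $\delta(1-\delta)(1-2\delta)\ne0$, so a solution exists. It does not depend on $t$. For small $t$, the label probabilities lie in $[\varepsilon/2,1-\varepsilon/2]$.

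Averaging over $Z_2$ shows that $t$ times the left side of (9) equals $E[\mathbf 1\{J=1,A=a\}(\Delta_t-tm_a)]$. Since $E(\Delta_t\mid A=a)=tm_a$, it follows that

$$
E(\Delta_t\mid J=j,A=a)=tm_a\qquad\text{for all }j,a. \tag{10}
$$

The label depends only on $Z$. Conditioning on $J$ therefore changes neither $e$ nor the law of $Y$ given $(A,Z)$.

*Step 3: laws in the model.* Partition the covariate space into $N$ cells of $\mu$-measure $1/N$. For $\mathbf j\in\{0,1\}^N$, define $P_{t,\mathbf j}$ as follows. Draw $W\sim\mu$. If $W$ falls in cell $i$, draw $(A,Z,Y)$ from its conditional law given $J=j_i$.

Under $P_{t,\mathbf j}$, the outcome regression is $\bar Q_t$, and (10) gives $\psi_Z\equiv tm_0$. So C1 holds, and $\Psi(P_{t,\mathbf j})=tm_0$ for every $\mathbf j$. The conditional probabilities of $(A,Z)$ given $W$ are bounded below. By C4, condition C2 holds for some $\eta>0$, uniformly in $N$, $\mathbf j$ and small $t$. All these laws share the same $e$ and the same law of $W$.

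At $t=0$ we have $\tau^2=\varepsilon^2$. On a cell with label $j$,

$$
w_2v=\begin{cases}(\tfrac14-\varepsilon^2)\rho_j+2\varepsilon^2&\text{in the logistic version,}\\[2pt] \tfrac14\rho_j+\varepsilon^2&\text{in the linear version,}\end{cases}
$$

where $\rho_j=E(1/e\mid J=j,A=0)\in[1/(1-\delta),1/\delta]$ and $w_2$ is constant. The ratio of the two values of $v$, in either order, is strictly below $\kappa$. By continuity, $P_{t,\mathbf j}\in\mathscr M_\eta(\kappa)$ for small $t$. In the linear version, also $P_{t,\mathbf j}\in\mathscr L_\eta(\delta)$.

Since $\psi_Z$ is constant, $V(P_{t,\mathbf j})$ is a weighted average of the two values of $\mathrm{Var}(D^*\mid W)=w_2v/g(0|W)$. Let $V_\varepsilon$ be the larger of these values at $t=0$. As $\varepsilon\downarrow0$, we have $P(Z_1=j\mid J=j)\to1$. Hence $\rho_j\to1/e(j)$ and $P(A=0\mid J=j)\to1-e(j)$. For both labels $e(j)\{1-e(j)\}=\delta(1-\delta)$, so

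$$
V_\varepsilon\to\frac1{4\delta(1-\delta)}. \tag{11}
$$

*Step 4: the label cannot be learned.* Draw $j_1,\dots,j_N$ independently from the marginal law of $J$. If $W_1,\dots,W_n$ fall in distinct cells, their labels are independent. The mixture of the $P_{t,\mathbf j}^n$ therefore agrees with $\bar P_t^n$ on that event, and the total variation distance between them is at most $n^2/N$.

Fix $\bar V>V_\varepsilon$. For small $t$, we have $V(P_{t,\mathbf j})\le\bar V$ for every $\mathbf j$. Let $\mathscr P$ be either class under consideration. For any estimator,

$$
\sup_{P\in\mathscr P}E_P\min\left\{L,\frac{n\{\hat\psi-\Psi(P)\}^2}{V(P)}\right\}\ge E_{\bar P_t}\min\left\{L,\frac{n(\hat\psi-tm_0)^2}{\bar V}\right\}-\frac{Ln^2}{N}.
$$

Let $N\to\infty$ to remove the last term.

We now apply the local asymptotic minimax theorem (van der Vaart, 1998, theorem 8.11) to the family $\bar P_t$ and the parameter $tm_0$. It states that, for any estimator sequence and any bowl-shaped loss $l$,

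$$
\sup_F\ \liminf_{n\to\infty}\ \max_{a\in F}\ E_{\bar P_{a/\sqrt n}}\,l\big(\sqrt n\,\hat\psi-am_0\big)\ge E\,l\big(N(0,m_0^2/\mathcal I)\big),
$$

where $F$ ranges over finite subsets of $\mathbb R$. Take $l(x)=\min(L,x^2/\bar V)$, let $L\to\infty$, and then let $\bar V\downarrow V_\varepsilon$. This gives

$$
\inf_{\hat\psi}\mathcal R(\hat\psi,\mathscr P)\ge\frac{(1/4-\varepsilon^2)\,m_0^2}{V_\varepsilon}. \tag{12}
$$

The classes increase as $\eta\downarrow0$, so (12) bounds the limit in $\eta$ for every $\varepsilon$. Finally, let $\varepsilon\downarrow0$. By (11) and $m_0=1/\{2\delta(1-\delta)\}$, the right side tends to $1/\{4\delta(1-\delta)\}=K(\kappa)$. $\square$

### App5. Proof of theorem 3

We use the laws $P_{t,\mathbf j}$ of App4 with the given $\delta$. Because $\bar Q_t(1,Z)=\frac12-t+\Delta_t$, equation (10) gives

$$
\psi_{NIE,Z}(W,a)=\tfrac12-t+tm_a,\qquad \Psi_{NIE}(P_{t,\mathbf j})=t(m_1-m_0).
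$$

So the second working model is correct. Moreover $m_1\ne m_0$, because $P(A=0)=2\delta(1-\delta)<1/2$, and neither number depends on $\varepsilon$.

Consider (5) at $t=0$ on a cell with label $j$. Its second line is zero. Its second term has absolute value between $\varepsilon$ and $\varepsilon/\delta$, and is uncorrelated with the first. Hence, for some $\eta>0$, the laws $P_{t,\mathbf j}$ belong to $\mathscr N_\eta(\delta)$ for all $N$, $\mathbf j$ and small $t$.

In the first term,

$$
r=\frac{(1-e)\,g(1|W)}{e\,g(0|W)}\le\delta^{-2}.
$$

As $\varepsilon\downarrow0$, we have $r\to1$ on the event $\{Z_1=j\}$, whose conditional probability tends to one. Let $V'_\varepsilon$ be the larger of the two values of $\mathrm{Var}(D^*_{NIE}\mid W)$ at $t=0$. It follows that $V'_\varepsilon\to0$.

Step 4 of App4, applied to the parameter $t(m_1-m_0)$, now gives

$$
\lim_{\eta\downarrow0}\ \inf_{\hat\psi}\mathcal R_{NIE}\big(\hat\psi,\mathscr N_\eta(\delta)\big)\ge\frac{(1/4-\varepsilon^2)(m_1-m_0)^2}{V'_\varepsilon}.
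$$

The right side tends to infinity as $\varepsilon\downarrow0$. $\square$

## References

Balakrishnan, S., E. Kennedy, and L. Wasserman (2023): "The fundamental limits of structure-agnostic functional estimation," arXiv:2305.04116.

Bang, H. and J. Robins (2005): "Doubly robust estimation in missing data and causal inference models," *Biometrics*, 61, 962–973.

Bauer, F. and A. Householder (1960): "Some inequalities involving the Euclidean condition of a matrix," *Numerische Mathematik*, 2, 308–311.

Bloomfield, P. and G. Watson (1975): "The inefficiency of least squares," *Biometrika*, 62, 121–128.

Cai, T., Y. Fonseca, K. Hou, and H. Namkoong (2024): "Constrained learning for causal inference," arXiv:2405.09493.

Farbmacher, H., M. Huber, L. Lafférs, H. Langen, and M. Spindler (2022): "Causal mediation analysis with double machine learning," *The Econometrics Journal*, 25, 277–300.

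Foster, D., A. Krishnamurthy, D. Simchi-Levi, and Y. Xu (2022): "Offline reinforcement learning: Fundamental barriers for value function approximation," in *Conference on Learning Theory*.

Guo, K., C. Ye, J. Fan, and L. Zhu (2020): "Doubly robust estimation of average treatment effect revisited," arXiv:2005.14508.

Jin, J. and V. Syrgkanis (2025): "Sharp structure-agnostic lower bounds for general linear functional estimation," arXiv:2512.17341.

Kantorovich, L. (1948): "Functional analysis and applied mathematics," *Uspekhi Matematicheskikh Nauk*, 3(6), 89–185.

Ou, X., X. He, and R. Nabi (2026): "Inference for causal path-specific effects in longitudinal studies with repeated treatments and multiple mediators," arXiv:2610.34349.

Pearl, J. (2001): "Direct and indirect effects," in *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, 411–420.

Robins, J. and S. Greenland (1992): "Identifiability and exchangeability for direct and indirect effects," *Epidemiology*, 3, 143–155.

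Robins, J. and Y. Ritov (1997): "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statistics in Medicine*, 16, 285–319.

Robins, J., M. Sued, Q. Lei-Gomez, and A. Rotnitzky (2007): "Comment: Performance of double-robust estimators when 'inverse probability' weights are highly variable," *Statistical Science*, 22, 544–559.

Scharfstein, D., A. Rotnitzky, and J. Robins (1999): "Adjusting for nonignorable drop-out using semiparametric nonresponse models (with discussion and rejoinder)," *Journal of the American Statistical Association*, 94, 1096–1146.

Tan, Z. (2007): "Comment: Understanding OR, PS and DR," *Statistical Science*, 22, 560–568.

Tchetgen Tchetgen, E. and I. Shpitser (2012): "Semiparametric theory for causal mediation analysis: Efficiency bounds, multiple robustness and sensitivity analysis," *Annals of Statistics*, 40, 1816–1845.

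van der Vaart, A. (1998): *Asymptotic Statistics*, Cambridge University Press.

Watson, G. (1955): "Serial correlation in regression analysis. I," *Biometrika*, 42, 327–341.

Zheng, W. and M. van der Laan (2012): "Targeted maximum likelihood estimation of natural direct effects," *The International Journal of Biostatistics*, 8(1), Article 3.

Zhou, X. (2022): "Semiparametric estimation for causal mediation analysis with multiple causally ordered mediators," *Journal of the Royal Statistical Society, Series B*, 84, 794–821.
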